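\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Vo}{V_{\mathrm{orig}}}
\newcommand{\Vi}{V_{\mathrm{inte}}}
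\newcommand{\Ve}{V_{\mathrm{ent}}^{\eta}}
\newcommand{\eM}{\varepsilon_M}
\newcommand{\us}{\underline{\sigma}}

\title{Sharp Error Estimates for Exploratory Speculative Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of the exploratory formulation of speculative trading due to \citet{ZTZ}, where entry and exit occur at intensities that are capped by $M$ and randomized at temperature $\eta$. For a diffusion with Lipschitz coefficients, an increasing $\kappa$-H\"older utility and a large enough discount rate, we lower their error bound $O(M^{-\kappa/2}+M^2|\eta\ln\eta|)$ to $O(M^{-\min\{\kappa,1/2\}}+\eta\ln(1+M/\eta))$. For every $\kappa$, the exponent of $M$ is optimal over this class of models. It becomes $1/2$ for all $\kappa$ if the volatility is bounded away from zero. The entropy term has the right order, as $M\to\infty$ and $\eta\ln M\to0$, whenever immediate entry is not optimal, and we find its leading constant when the optimal strategy is unique. Unless an instantaneous round trip at time zero is optimal, the error vanishes as $M\to\infty$ if and only if $\eta\ln M\to0$. For Ornstein--Uhlenbeck pairs trading with S-shaped power utility, the error has exact order $M^{-1}+\eta\ln(1+M/\eta)$ as this quantity tends to zero.
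\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is attractive in quantitative finance because it can be run on price data without a calibrated model. To learn, an agent has to try actions that do not currently look best. In the continuous-time theory of \citet{WZZ}, this is arranged by letting the agent sample actions from a distribution and by adding the entropy of that distribution to the reward. \citet{Dong24} and \citet{DSXZ} carry the idea over to optimal stopping. The agent then solves a modified problem, and the size of the resulting bias decides how much exploration one can afford.

\citet{ZTZ} study this question for speculative trading, in which one chooses when to open and when to close a position so as to maximize the expected discounted utility of the profit (see also \citet{TZ} and \citet{LL}). They replace the two stopping times by jump times whose intensities lie in $[0,M]$, and then randomize the intensities at temperature $\eta$. Write $\Vo$, $\Vi$ and $\Ve$ for the values of the original, capped and regularized problems. For a scalar diffusion and an increasing $\kappa$-H\"older utility, their Theorems 2.9 and 3.6 state that
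\begin{equation}\label{eq:old}
0\le \Vo-\Vi\le CM^{-\kappa/2},\qquad 0\le \Vi-\Ve\le CM^2|\eta\ln\eta|.
\end{equation}
Besides the standing assumptions, these results require optimal stopping times at which the signal has a moment of order greater than one, a discounted moment of order greater than two, and a constraint linking $M$ to $\eta$.

In this paper we keep only the standing assumptions: Lipschitz coefficients, an increasing $\kappa$-H\"older utility, and a discount rate above the growth rate of the state. We also allow the signal to be one coordinate of a multidimensional diffusion. We prove that, for all $M\ge1$ and $\eta>0$,
\begin{equation}\label{eq:new}
0\le \Vo-\Vi\le CM^{-\min\{\kappa,1/2\}},\qquad 0\le \Vi-\Ve\le C\eta\ln(1+M/\eta),
\end{equation}
and that neither bound can be improved in general. The contributions are as follows.

\begin{itemize}
\item \textbf{Intensity cap.} The exponent in \eqref{eq:new} exceeds the one in \eqref{eq:old} for every $\kappa<1$, and doubles it for $\kappa\le1/2$. If the volatility of the signal is bounded away from zero, the rate is $M^{-1/2}$ whatever the value of $\kappa$, and the utility may even have bounded jumps. Theorem~\ref{thm:cap} gives one formula for all these cases. Proposition~\ref{prop:sharp} shows that it is optimal in the worst case, jointly in $M$, $\kappa$ and the lower bound on the volatility.

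The exponent $\kappa/2$ arises from trading at full intensity after the target time, which exposes the agent to a price move of size $M^{-1/2}$. For an increasing utility only adverse moves matter. We therefore suspend the order while the price is slightly worse than the target, and accept a bad price only after the state has left a region whose width is proportional to the squared volatility. The main work is to bound the cost of this rule when the volatility degenerates and when the entry and exit orders overlap.

\item \textbf{Entropy.} For large $M$, the entropy error is at least a constant times $\min\{1,\eta\ln(1+M/\eta)\}$ in every model in which immediate entry is not optimal (Theorem~\ref{thm:lower}). If the optimal pair $(\tau^*,\nu^*)$ is unique, this error is asymptotic to $\rho^{-1}(1-\E e^{-\rho\nu^*})\,\eta\ln(M/\eta)$ as $M\to\infty$ and $\eta\ln M\to0$, where $\rho$ is the discount rate (Theorem~\ref{thm:const}). The quantity $\eta\ln M$ acts as a running cost. Hence $\eta\ln M\to0$ is necessary and sufficient for convergence as $M\to\infty$, unless an instantaneous round trip at time zero is optimal (Theorem~\ref{thm:iff}).

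\item \textbf{Pairs trading.} In the Ornstein--Uhlenbeck example of \citet{ZTZ}, the total error has exact order $M^{-1}+\eta\ln(1+M/\eta)$ when this quantity is small (Theorem~\ref{thm:OU}). For their square-root utility, \eqref{eq:old} gives $M^{-1/4}+M^2|\eta\ln\eta|$.
\end{itemize}

We now turn to earlier work. Capping the intensity is equivalent to the penalty method, and to stopping at Poisson times; see \citet{DW} and \citet{Liang}. For a single stopping time and a Lipschitz payoff, the rate $M^{-1/2}$ is well known; see for instance Lemma 3.3 of \citet{BHW}. \citet{HRW} obtain order $M^{-1}$ for payoffs with convex kinks and $M^{-1/2}$ for concave kinks, and \citet{GW} prove order $M^{-1}$ for a class of semimartingale obstacles. \citet{LR} characterize convergence as $M\to\infty$ for irregular payoffs. For increasing payoffs that are only H\"older continuous, we know of no earlier general rate better than the one in \eqref{eq:old}.

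The closest work on the entropy term is \citet{CFL}. For one stopping time on a finite horizon, their Theorem 3.1 already gives an upper bound of order $\eta\ln(M/\eta)$, and hence the sufficiency of $\eta\ln M\to0$. Our upper bound on $\Vi-\Ve$ is the two-stage, infinite-horizon counterpart of theirs, and rests on the same comparison of Hamiltonians. What we add are the lower bound, the exact constant and the necessity of the scaling. \citet{Dong26} obtains an upper bound of order $\eta\ln(1/\eta)$ for a different regularization of optimal switching.

Section~\ref{sec:cap} treats the intensity cap, Section~\ref{sec:ent} the entropy, and Section~\ref{sec:OU} the pairs-trading model. Section~\ref{sec:concl} contains closing comments, and the technical lemmas are proved in the appendix.

\section{Speculative trading with capped intensities}\label{sec:cap}

\subsection{Original problem}

Let $W$ be a Brownian motion, of any finite dimension, in a filtration $\bF=(\cF_t)$ that satisfies the usual conditions. The market state $X\in\bR^d$ solves
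\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
and the traded signal is its first coordinate $P=X^1$. The model of \citet{ZTZ} is the case $d=1$. Given a utility $U$ and real constants $\gamma,\iota,\Psi,R$, put $G(p,b):=U(\gamma p-\iota b-\Psi-R)$ and
\[
J(\tau,\nu):=\E_x\big[e^{-\rho\nu}G(P_\nu,P_\tau)\big],\qquad \Vo(x):=\sup_{\tau\le\nu}J(\tau,\nu).
\]
The supremum is over $\bF$-stopping times with values in $[0,\infty]$. Discounted quantities are set to zero at time $\infty$. Write $w(x):=1+|x|$, and use the Frobenius norm for matrices. The following assumption is in force throughout.

\begin{assumption}\label{ass}
There are $L\ge1$, $\kappa\in[0,1]$ and $\rho_0\in[0,\rho)$ such that:
\begin{enumerate}
\item $|\mu(x)-\mu(x')|+|\sigma(x)-\sigma(x')|\le L|x-x'|$ for all $x,x'$, and $|\mu(0)|+|\sigma(0)|\le L$.
\item $|U(0)|\le L$ and $0\le U(z+y)-U(z)\le L\,\omega(y)$ for $z\in\bR$ and $y\ge0$, where $\omega(y):=(y^\kappa+y)\one_{\{y>0\}}$.
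\item $\E_x[w(X_t)]\le Le^{\rho_0t}w(x)$ for all $x$ and $t$.
\end{enumerate}
\end{assumption}

This follows from Assumption 1 of \citet{ZTZ}, whose discount condition says that $\E_p[P_t^2]\le C(1+p^2)e^{At}$ for some $A<2\rho$. The additional case $\kappa=0$ admits discontinuous utilities, such as the indicator of a profit target. Unless stated otherwise, $C$ denotes a constant that depends only on $(L,\rho,\rho_0,\gamma,\iota,\Psi,R)$.

Let $\rho_1:=(\rho+\rho_0)/2$. Summing the standard bound $\E_x\sup_{t\le1}w(X_t)\le Cw(x)$ over unit intervals, with the Markov property and Assumption~\ref{ass}.3, gives
\begin{equation}\label{eq:Gamma}
\E_x[\Gamma]\le Cw(x),\qquad \Gamma:=\sup_{t\ge0}e^{-\rho_1t}w(X_t).
\end{equation}
Since $|G(p,b)|\le C(1+|p|+|b|)$, we have $0\le\Vo\le Cw$. The value of a position opened at price $b$, and the value of entering immediately, are
\[
\bar v_1(x,b):=\sup_\nu\E_x\big[e^{-\rho\nu}G(P_\nu,b)\big],\qquad \bar g(x):=\bar v_1(x,x^1).
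\]

\subsection{Capped problem}

Take the product of the probability space with two independent $\mathrm{Exp}(1)$ variables $E^a,E^b$. Let $\bF^a$ and $\bF^{ab}$ be the initial enlargements of $\bF$ by $E^a$ and by $(E^a,E^b)$. Every $\bF$-martingale remains a martingale in both. A control consists of an $\bF$-predictable process $\alpha$ and an $\bF^a$-predictable process $\beta$, with values in $[0,M]$. It generates the times
\begin{equation}\label{eq:cox}
\tau=\inf\Big\{t:\int_0^t\alpha_s\,ds\ge E^a\Big\},\qquad
\nu=\inf\Big\{t\ge\tau:\int_\tau^t\beta_s\,ds\ge E^b\Big\}.
\end{equation}
The exit intensity may thus depend on the entry price, as it does in the feedback policies of \citet{ZTZ}. There is no anticipation, because $\beta$ acts only after $\tau$, when $E^a=\int_0^\tau\alpha_s\,ds$ is known.

Let $\Vi(x)$ be the supremum of $J(\tau,\nu)$ over all controls. Fixing the values of $E^a$ and $E^b$ shows that $0\le\Vi\le\Vo$. Let $v_1(x,b)$ be the capped analogue of $\bar v_1(x,b)$, in which $\nu$ is given by \eqref{eq:cox} with $\tau=0$, and put $g(x):=v_1(x,x^1)$.

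Given $\cF_\infty$, the time $\tau$ has survival function $\exp(-\int_0^t\alpha_s\,ds)$, and the same holds for $\nu$ with the obvious changes. This gives the compensation formulas
\begin{equation}\label{eq:comp}
\begin{aligned}
\E\big[F_\tau\one_{\{\tau<\infty\}}\mid\cF_\infty\big]&=\E\Big[\int_0^\tau\alpha_tF_t\,dt\Bigm|\cF_\infty\Big],\\
\E\big[F_\nu\one_{\{\nu<\infty\}}\mid\cF^a_\infty\big]&=\E\Big[\int_\tau^\nu\beta_tF_t\,dt\Bigm|\cF^a_\infty\Big],
\end{aligned}
\end{equation}
valid for nonnegative $F$ that are jointly measurable in time and the conditioning $\sigma$-field.

\subsection{Execution of a single order}

Let $\varsigma(x)$ be the norm of the first row of $\sigma(x)$, that is, the volatility of $P$. Fix $\us\in[0,1]$ with $\varsigma\ge\us$ everywhere; the choice $\us=0$ is always allowed. Our rate is
\begin{equation}\label{eq:eM}
\eM:=M^{-1/2}\,\max\{\us^2,1/M\}^{-(1/2-\kappa)^+},\qquad M\ge1.
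\end{equation}
It satisfies $M^{-1/2}\le\eM\le M^{-\min\{\kappa,1/2\}}$, with equality on the right if $\us=0$. For $a,x\in\bR^d$, define
\[
\dd(a,x):=|x^1-a^1|+\frac{|x-a|^2}{w(a)+w(x)},\qquad
h(a):=\frac{\varsigma(a)^2}{w(a)},\qquad
\delta(a):=\frac{\varsigma(a)}{\sqrt M}+\frac{w(a)}M.
\]
Suppose that the agent wanted to trade in state $a$, and that $j\in\{-1,1\}$ is the adverse direction of the price. The order is suspended in the set
\[
D^j(a):=\big\{x:\ j(x^1-a^1)>0,\ \dd(a,x)<c_*h(a)\big\},\qquad c_*:=\frac1{24L^2},
\]
and has intensity $M$ elsewhere. The first lemma collects elementary properties of these functions.

\begin{lemma}\label{lem:gauge}
Let $M\ge1$ and $a,a',x\in\bR^d$.
\begin{enumerate}[label=(\roman*)]
\item $\dd$ is symmetric, and $\dd(a,x)\le C(\dd(a,a')+\dd(a',x))$.
\item $F(a')\le C(F(a)+\dd(a,a'))$ for each $F\in\{w,h,\delta\}$.
\item Let $0\le y\le\Sigma$, and suppose that $y=0$ or $h(a)\le C_1\Sigma$. Then, with $C$ depending also on $C_1$,
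\[
\omega(y)+\Sigma\le Cw(a)\,\eM\,\big(1+\Sigma/\delta(a)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:gauge}.\end{proof}

The next lemma is the key estimate. It shows that suspending the order causes only a short delay on average, and that the mean displacement keeps the order $\delta(a)$ that it would have without suspension.

\begin{lemma}\label{lem:exec}
There is $M_0=M_0(L)\ge1$ such that the following holds for $M\ge M_0$. Let $(\bG,E)$ be $(\bF,E^a)$ or $(\bF^a,E^b)$. Let $S\le S'$ be $\bG$-stopping times, let $a$ be $\cG_S$-measurable, and put
\[
T:=\inf\Big\{t\ge S:\ M\int_S^t\one_{\{X_u\notin D^j(a)\}}\,du\ge E\Big\}.
\]
Then, almost surely on $\{S<\infty\}$, we have $T<\infty$, $X_T\notin D^j(a)$ and
\begin{equation}\label{eq:exec}
\E\big[w(a)(T\wedge S'-S)+\dd(a,X_{T\wedge S'})\bigm|\cG_S\big]\le C\big(\dd(a,X_S)+\delta(a)\big).
\end{equation}
\end{lemma}
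\begin{proof}See Appendix~\ref{app:exec}.\end{proof}

\subsection{Error estimate of the capped problem}

\begin{theorem}\label{thm:cap}
Under Assumption~\ref{ass}, for all $M\ge1$, $x\in\bR^d$ and $b\in\bR$,
\[
0\le\Vo(x)-\Vi(x)\le Cw(x)\,\eM,\qquad 0\le\bar v_1(x,b)-v_1(x,b)\le C(w(x)+|b|)\,\eM.
\]
In particular, the error is $O(M^{-\min\{\kappa,1/2\}})$. If $\inf\varsigma>0$, it is $O(M^{-1/2})$ for every $\kappa\in[0,1]$.
\end{theorem}

\begin{proof}
We may assume $M\ge M_0$, since otherwise the claims follow from the linear growth of $\Vo$ and $\bar v_1$. Fix any $\bF$-stopping times $\tau\le\nu$, and put $a:=X_\tau$ and $a':=X_\nu$ when these times are finite. Choose signs $j,j'$ with $\iota=j|\iota|$ and $\gamma=-j'|\gamma|$. Let $(\hat\tau,\hat\nu)$ be generated by the $\bF$-predictable intensities
\[
\alpha_t:=M\one_{\{t>\tau,\ X_t\notin D^j(a)\}},\qquad \beta_t:=M\one_{\{t>\nu,\ X_t\notin D^{j'}(a')\}}.
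\]
Lemma~\ref{lem:exec} applies to $\hat\tau$ with $S=\tau$, and to $\hat\nu$ with $S=\nu\vee\hat\tau$. In particular $\hat\nu$ is finite exactly when $\nu$ is. The adverse price moves are
\[
y:=\big(j(P_{\hat\tau}-P_\tau)\big)^+,\qquad y':=\big(j'(P_{\hat\nu}-P_\nu)\big)^+.
\]
Since no order is executed while it is suspended,
\begin{equation}\label{eq:adverse}
y>0\ \Rightarrow\ \dd(a,X_{\hat\tau})\ge c_*h(a),\qquad y'>0\ \Rightarrow\ \dd(a',X_{\hat\nu})\ge c_*h(a').
\end{equation}
The profit falls by at most $|\iota|y+|\gamma|y'$. As $U$ is nondecreasing, on $\{\nu<\infty\}$ we get
\begin{equation}\label{eq:loss}
e^{-\rho\nu}G(P_\nu,P_\tau)-e^{-\rho\hat\nu}G(P_{\hat\nu},P_{\hat\tau})\le Ce^{-\rho\tau}\omega(y)+Ce^{-\rho\nu}Z,
\end{equation}
where $Z:=\omega(y')+(w(a)+w(a'))\min\{1,\hat\nu-\nu\}$. We bound the right side in three steps.

\emph{Step 1: the entry price.} Apply Lemma~\ref{lem:gauge}(iii) with $\Sigma=\dd(a,X_{\hat\tau})$, which is allowed by \eqref{eq:adverse}. Since $\E[\Sigma\mid\cF_\tau]\le C\delta(a)$ by \eqref{eq:exec}, we obtain $\E[\omega(y)\mid\cF_\tau]\le Cw(a)\eM$.

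\emph{Step 2: the event $\{\hat\tau\le\nu<\infty\}$.} Here the exit order starts at time $\nu$ from its target $a'$. As in Step 1, $\E[\omega(y')\mid\cF^a_\nu]\le Cw(a')\eM$. Also $\E[\hat\nu-\nu\mid\cF^a_\nu]\le C\delta(a')/w(a')\le CM^{-1/2}$ by \eqref{eq:exec}. Hence $\E[Z\mid\cF^a_\nu]\le C(w(a)+w(a'))\eM$ on this event.

\emph{Step 3: the event $O:=\{\nu<\hat\tau\}$.} Here the exit falls due before the entry has been executed, and we measure both orders on the scale of $a$. Put
\[
\Sigma:=\dd(a,a')+\dd(a',X_{\hat\nu})+w(a)(\hat\tau-\tau)+w(a')(\hat\nu-\hat\tau).
\]
We have $\hat\nu-\nu\le(\hat\tau-\tau)+(\hat\nu-\hat\tau)$. Lemma~\ref{lem:gauge}(ii) for $w$ therefore bounds the second term of $Z$ by $C\Sigma$. Moreover $y'\le\Sigma$. If $y'>0$, then \eqref{eq:adverse} and Lemma~\ref{lem:gauge}(ii) give $h(a)\le C(h(a')+\dd(a,a'))\le C\Sigma$. By Lemma~\ref{lem:gauge}(iii),
\[
Z\le Cw(a)\eM\big(1+\Sigma/\delta(a)\big)\quad\text{on }O.
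\]
Now apply \eqref{eq:exec} to the exit order, and then Lemma~\ref{lem:gauge}(i) and (ii). On $O$, where $a'=X_{\hat\tau\wedge\nu}$, this gives
\begin{align*}
\E[\Sigma\mid\cF^a_{\hat\tau}]
&\le \dd(a,a')+w(a)(\hat\tau-\tau)+C\big(\dd(a',X_{\hat\tau})+\delta(a')\big)\\
&\le C\big(\dd(a,X_{\hat\tau\wedge\nu})+\dd(a,X_{\hat\tau})+w(a)(\hat\tau-\tau)+\delta(a)\big).
\end{align*}
Next apply \eqref{eq:exec} to the entry order, with $S'=\nu$ and with $S'=\infty$. We find $\E[\Sigma\one_O\mid\cF_\tau]\le C\delta(a)$, and so $\E[Z\one_O\mid\cF_\tau]\le Cw(a)\eM$.

We have $e^{-\rho\nu}\le e^{-\rho\tau}$, and both $e^{-\rho\tau}w(a)$ and $e^{-\rho\nu}w(a')$ are at most $\Gamma$. The three steps, \eqref{eq:loss} and \eqref{eq:Gamma} thus yield $J(\tau,\nu)-J(\hat\tau,\hat\nu)\le Cw(x)\eM$. Taking the supremum over $(\tau,\nu)$ proves the first claim. For the second there is no entry order, and Step 2 applies with $|b|$ in place of $w(a)$.
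\end{proof}

A Brownian motion with drift shows that the rate $\eM$ is the best possible.

\begin{proposition}\label{prop:sharp}
Let $\kappa,s\in[0,1]$, $\rho>0$, $d=1$, $dP_t=-dt+s\,dW_t$, $\gamma=\iota=1$ and $\Psi=R=0$. Let $U=U_1+U_2$, where
\[
U_1(z):=1-|z|^\kappa\one_{\{z<0\}},\qquad U_2(z):=\rho^{-1}+\pi/2+\arctan z.
\]
Then, for all $M\ge1$ and $p\in\bR$,
\[
\Vo(p)-\Vi(p)\ge\tfrac1{30}\,M^{-1/2}\max\{s^2,1/M\}^{\kappa-1/2}.
\]
\end{proposition}

Here $U$ is strictly increasing, and $\kappa$-H\"older if $\kappa>0$. Assumption~\ref{ass} holds with constants depending only on $\rho$. The lower bound equals $\eM/30$ if we take $s=\us$ for $\kappa<1/2$ and $s=1$ for $\kappa\ge1/2$. The model does not depend on $M$.

\begin{proof}
The choice $\tau=\nu=0$ gives $\Vo(p)\ge U(0)$. Fix a control, and argue conditionally on $\cF^a_\tau$ on $\{\tau<\infty\}$. Then $Y_t:=P_\tau-P_{\tau+t}=t+sB_t$, where $B$ is a Brownian motion independent of $E^b$. The holding time $T:=\nu-\tau$ is at least $T_0:=E^b/M$.

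Since $U_2'\ge0$, $|U_2''|\le1$ and $\rho U_2\ge1$, the process $e^{-\rho t}U_2(-Y_t)$ is a positive supermartingale. So $\E[e^{-\rho T}U_2(-Y_T)]\le U_2(0)$.

Put $k:=\max\{s^2,1/M\}\le1$ and $f(y):=\min\{1,e^{-y/k}\}$. As $k\ge s^2$, the process $e^{-Y_t/k}$ is a supermartingale, and hence so is $f(Y_t)$. From $1-e^{-u}\le u^\kappa$ for $u>0$ we get $U_1(-y)\le1-k^\kappa(1-f(y))$, and the right side is nonnegative. Optional stopping between $T_0$ and $T$ gives
\[
\E[e^{-\rho T}U_1(-Y_T)]\le1-k^\kappa\,\E[1-f(Y_{T_0})].
\]
The event $\{E^b\ge1,\ B_{T_0}\ge\sqrt{T_0}\}$ has probability greater than $0.058$. On it, $Y_{T_0}\ge1/M+s/\sqrt M\ge\sqrt{k/M}$, and so $1-f(Y_{T_0})\ge(1-e^{-1})(Mk)^{-1/2}$, because $Mk\ge1$. The conditional reward, discounted to time $\tau$, is therefore at most $U(0)-\frac1{30}k^\kappa(Mk)^{-1/2}$. This number is positive, so it also bounds $J(\tau,\nu)$.
\end{proof}

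\section{Entropy regularization of the capped problem}\label{sec:ent}

\subsection{Exploratory value function}

A policy $\pi$ consists of an $\bF$-predictable process $\pi^\alpha$ and an $\bF^a$-predictable process $\pi^\beta$ of probability densities on $[0,M]$. Their means form a control, which generates $(\tau,\nu)$ through \eqref{eq:cox}. Let $\pi_t$ be the active density, namely $\pi_t^\alpha$ for $t\le\tau$ and $\pi^\beta_t$ for $t>\tau$. With $\cH(f):=-\int_0^Mf(u)\ln(Mf(u))\,du\le0$, set
\[
J^\eta(\pi):=J(\tau,\nu)+\eta\,\E_x\int_0^\nu e^{-\rho t}\cH(\pi_t)\,dt,\qquad \Ve(x):=\sup_\pi J^\eta(\pi).
\]

\begin{remark}
\citet{ZTZ} include the entropy of both densities at all times. A density that is inactive in the current regime does not affect the state, and is optimally uniform, with zero entropy. This choice is built into their HJB system, and it leads to the expression above. Their running reward and our terminal reward agree by \eqref{eq:comp}.
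\end{remark}

\subsection{Dynamic programming and the cost of a policy}

We only need the HJB system without entropy, which we write in integral form using
\[
\cR F(x):=\E_x\int_0^\infty Me^{-(\rho+M)t}F(X_t)\,dt.
\]
For a given control, let $\lambda_t$ be the active intensity and $\Delta_t$ the advantage of trading at time $t$:
\[
(\lambda_t,\Delta_t):=
\begin{cases}
\big(\alpha_t,\ g(X_t)-\Vi(X_t)\big),&t\le\tau,\\
\big(\beta_t,\ G(P_t,P_\tau)-v_1(X_t,P_\tau)\big),&t>\tau.
\end{cases}
\]
By linear growth, $|\Delta_t|\le C\,\Gamma e^{\rho_1t}$, uniformly in $M$. The next lemma is the two-stage form of known facts. See \citet{LR} for the fixed-point equation, and Proposition 4.1 of \citet{BHW} for a performance-difference formula of the type \eqref{eq:pdl}.

\begin{lemma}\label{lem:dp}
Let $(u,F)$ be either $(\Vi,g)$ or $(v_1(\cdot,b),\,x\mapsto G(x^1,b))$. Then $u=\cR\max\{u,F\}$, and
\begin{equation}\label{eq:mart}
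e^{-\rho t}u(X_t)+\int_0^te^{-\rho s}M(F-u)^+(X_s)\,ds
\end{equation}
is a right-continuous, uniformly integrable martingale. For every control,
\begin{equation}\label{eq:pdl}
\Vi(x)-J(\tau,\nu)=\E_x\int_0^\nu e^{-\rho t}\big(M\Delta_t^+-\lambda_t\Delta_t\big)\,dt.
\end{equation}
The intensity $M\one_{\{F>u\}}$ is optimal in each stage.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dp}.\end{proof}

Define $\phi(z):=\ln\frac{z}{1-e^{-z}}$ for $z>0$, and $\phi(0):=0$. Since $\max\{z,1+z/2\}\le z/(1-e^{-z})\le1+z$,
\begin{equation}\label{eq:phi}
\max\big\{\ln z,\tfrac12\ln(1+z)\big\}\le\phi(z)\le\ln(1+z).
\end{equation}
For $\Delta\in\bR$ and a density $f$ on $[0,M]$ with mean $\lambda$, the Gibbs variational principle reads
\begin{equation}\label{eq:gibbs}
M\Delta^+-\lambda\Delta-\eta\cH(f)\ge\eta\,\phi(M|\Delta|/\eta).
\end{equation}
Indeed, the difference is $\eta$ times the relative entropy of $f$ with respect to the density proportional to $u\mapsto e^{u\Delta/\eta}$. With \eqref{eq:pdl}, this gives for every policy
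\begin{equation}\label{eq:key}
\begin{aligned}
\Vi(x)-J^\eta(\pi)&=\E_x\int_0^\nu e^{-\rho t}\big(M\Delta_t^+-\lambda_t\Delta_t-\eta\cH(\pi_t)\big)\,dt\\
&\ge\eta\,\E_x\int_0^\nu e^{-\rho t}\phi(M|\Delta_t|/\eta)\,dt=:I(\pi).
\end{aligned}
\end{equation}
Equality holds for the Gibbs policy $\hat\pi$, defined by $\hat\pi_t(u)\propto e^{u\Delta_t/\eta}$.

\subsection{Error estimate of the regularized problem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $M\ge1$, $\eta>0$ and $x\in\bR^d$,
\[
0\le\Vi(x)-\Ve(x)\le\frac\eta\rho\ln\Big(1+\frac{Cw(x)M}\eta\Big).
\]
Consequently,
\begin{equation}\label{eq:total}
0\le\Vo(x)-\Ve(x)\le Cw(x)\big(\eM+\eta\ln(1+M/\eta)\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:key}, $0\le\Vi-\Ve\le I(\hat\pi)$. Use \eqref{eq:phi}, and Jensen's inequality for the probability measure $\rho e^{-\rho t}dt\otimes\mathbb P$, to get
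\[
I(\hat\pi)\le\frac\eta\rho\ln\Big(1+\frac M\eta\,\E_x\int_0^\infty\rho e^{-\rho t}\,C\,\Gamma e^{\rho_1t}\,dt\Big).
\]
The first claim follows from \eqref{eq:Gamma}. For the second, add Theorem~\ref{thm:cap} and use $\ln(1+Az)\le A\ln(1+z)$ for $A\ge1$.
\end{proof}

Since $J\ge J^\eta$, the right side of \eqref{eq:total} also bounds the loss of expected utility from using a policy that is optimal for the regularized problem.

\subsection{Sharpness of the entropy term}

In this subsection $\kappa>0$. Then $\bar v_1$ and $\Vo$ are continuous. This follows from the $L^2$ stability of $X$ in its initial value on $[0,n]$, since by \eqref{eq:Gamma} the times after $n$ contribute $O(e^{-(\rho-\rho_1)n})$, locally uniformly. By Theorem~\ref{thm:cap}, $v_1\to\bar v_1$ and $\Vi\to\Vo$ locally uniformly as $M\to\infty$. By the strong Markov property, all $\bF^{ab}$-stopping times $\tau\le\nu$ satisfy
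\begin{equation}\label{eq:reduce}
J(\tau,\nu)\le\E_x\big[e^{-\rho\tau}\bar g(X_\tau)\big]\le\Vo(x).
\end{equation}
The first inequality is an equality if $\nu$ is the first time $t\ge\tau$ with $\bar v_1(X_t,P_\tau)=G(P_t,P_\tau)$; see \citet[Section 2]{PS}.

Dominated convergence gives $\E_x\sup_t[e^{-\rho t}\bar g(X_t)\one_{\{|X_t|>n\}}]\to0$ as $n\to\infty$. So if $\Vo(x)>0$, there is a compact set $\cK$, independent of $M$, such that
\begin{equation}\label{eq:tight}
J(\tau,\nu)\ge\tfrac12\Vo(x)\quad\Longrightarrow\quad\E_x\big[e^{-\rho\tau}\bar g(X_\tau)\one_{\{X_\tau\in\cK\}}\big]\ge\tfrac14\Vo(x).
\end{equation}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold with $\kappa>0$, and fix $x$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\Vo(x)>\bar g(x)$, so that immediate entry is not optimal, or
\item $\Vo(x)>0$ and $\bar g(a)>G(a^1,a^1)$ for all $a\in\bR^d$, so that closing at the instant of entry is never optimal.
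\end{enumerate}
Then there are $c>0$ and $M_1$, depending on the model and on $x$, such that for all $M\ge M_1$ and $\eta>0$,
\[
\Vi(x)-\Ve(x)\ge c\min\{1,\eta\ln(1+M/\eta)\}.
\]
\end{theorem}

\begin{proof}
Put $\ell:=\min\{1,\eta\ln(1+M/\eta)\}$ and fix a policy $\pi$. In case (a), let $(S,T):=(0,\tau)$ and $\cK:=\{x\}$. In case (b), let $(S,T):=(\tau,\nu)$ and take $\cK$ from \eqref{eq:tight}. By continuity and locally uniform convergence, there are $r,c_1\in(0,1]$ such that, for all large $M$,
\[
\Delta_t\le-2c_1\quad\text{whenever } S<t<T,\ X_S\in\cK\text{ and }|X_t-X_S|\le r.
\]
At such times, \eqref{eq:gibbs} with $\Delta=-c_1$ and \eqref{eq:phi} give
\[
M\Delta_t^+-\lambda_t\Delta_t-\eta\cH(\pi_t)\ge c_1\lambda_t+\eta\,\phi(Mc_1/\eta)\ge\tfrac12c_1\ell\,(\lambda_t+1).
\]
Let $\vartheta:=1\wedge\inf\{t:|X_{S+t}-X_S|\ge r\}$. Write $\E'$ for $\E_x$ in case (a), and for $\E[\,\cdot\mid\cF^a_\tau]$ in case (b). Since the coefficients are locally bounded, $\E'[\vartheta]\ge c_2>0$ on $\{S<\infty,X_S\in\cK\}$. On this event, \eqref{eq:comp} gives
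\[
\E'\int_S^{T\wedge(S+\vartheta)}(\lambda_t+1)\,dt=\E'\big[\one_{\{T\le S+\vartheta\}}+(T-S)\wedge\vartheta\big]\ge\E'[\vartheta]\ge c_2.
\]
The integrand in \eqref{eq:key} is nonnegative at all times, so
\[
\Vi(x)-J^\eta(\pi)\ge\tfrac12c_1c_2e^{-\rho}\,\ell\;\E_x\big[e^{-\rho S}\one_{\{X_S\in\cK\}}\big].
\]
In case (a), the last expectation is $1$. In case (b), \eqref{eq:tight} bounds it below by a positive constant if $J(\tau,\nu)\ge\Vo(x)/2$. Otherwise $\Vi(x)-J^\eta(\pi)\ge\Vi(x)-\Vo(x)/2\ge\Vo(x)/4$ for large $M$.
\end{proof}

To find the leading constant we need the following stability property.

\begin{lemma}\label{lem:stab}
Let $\kappa>0$, and suppose that $\Vo(x)$ is attained by an almost surely unique pair $(\tau^*,\nu^*)$. Then $\bar g(X_t)<\Vo(X_t)$ for $t<\tau^*$, and $G(P_t,P_{\tau^*})<\bar v_1(X_t,P_{\tau^*})$ for $\tau^*\le t<\nu^*$. If $\tau_n\le\nu_n$ are $\bF^{ab}$-stopping times with $J(\tau_n,\nu_n)\to\Vo(x)$, then $(\tau_n,\nu_n)\to(\tau^*,\nu^*)$ in probability in $[0,\infty]^2$.
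\end{lemma}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

\begin{theorem}\label{thm:const}
Let Assumption~\ref{ass} hold with $\kappa>0$, and suppose that $\Vo(x)$ is attained by an almost surely unique pair $(\tau^*,\nu^*)$. If $M\to\infty$ and $\eta\ln M\to0$, then
\[
\frac{\Vi(x)-\Ve(x)}{\eta\ln(M/\eta)}\longrightarrow\frac{1-\E_x[e^{-\rho\nu^*}]}{\rho}.
\]
\end{theorem}

\begin{proof}
Fix a sequence of such parameters, and note that $\eta\ln(M/\eta)\to0$ along it. Let $\pi_n$ be policies with $J^\eta(\pi_n)\to\Vo(x)$. We claim that
\begin{equation}\label{eq:Ilim}
\frac{I(\pi_n)}{\eta\ln(M/\eta)}=\E_x\int_0^\infty e^{-\rho t}\one_{\{t<\nu_n\}}\frac{\phi(M|\Delta_t|/\eta)}{\ln(M/\eta)}\,dt\longrightarrow\E_x\int_0^{\nu^*}e^{-\rho t}\,dt.
\end{equation}
Since $J\ge J^\eta$, Lemma~\ref{lem:stab} applies to the times $(\tau_n,\nu_n)$ generated by $\pi_n$. Passing to subsequences, we may assume that they converge almost surely. For $t<\tau^*$, the advantage $\Delta_t$ tends to $\bar g(X_t)-\Vo(X_t)$. For $\tau^*<t<\nu^*$, it tends to $G(P_t,P_{\tau^*})-\bar v_1(X_t,P_{\tau^*})$. Both limits are nonzero. By \eqref{eq:phi}, the integrand therefore tends to $e^{-\rho t}\one_{\{t<\nu^*\}}$ for almost every $t$. Once $M/\eta\ge e$, it is bounded by $e^{-\rho t}(1+C\,\Gamma e^{\rho_1t})$. This proves \eqref{eq:Ilim}.

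For the upper bound, apply \eqref{eq:Ilim} to the Gibbs policies. They satisfy $\Vi-\Ve\le I(\hat\pi)$, and $J^\eta(\hat\pi)\to\Vo(x)$ by the proof of Theorem~\ref{thm:main}. For the lower bound, apply it to policies with $J^\eta(\pi_n)\ge\Ve-\eta$. They satisfy $\Vi-\Ve\ge I(\pi_n)-\eta$ by \eqref{eq:key}.
\end{proof}

For example, let $P$ be a Brownian motion, $U(z)=z$, $\gamma=\iota=1$ and $\Psi=R=0$. The unique optimal strategy enters at once and exits when the profit reaches $(2\rho)^{-1/2}$. The limit is then $(1-e^{-1})/\rho$.

The last result of this section describes what happens when $\eta\ln M$ does not vanish. For $c\ge0$, consider the original problem with a running cost $c$ paid until exit:
\[
V^{(c)}(x):=\sup_{\tau\le\nu}\E_x\Big[e^{-\rho\nu}G(P_\nu,P_\tau)-c\int_0^\nu e^{-\rho t}\,dt\Big].
\]

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{ass} hold with $\kappa>0$, and let $\eta=\eta(M)>0$ with $M\to\infty$.
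\begin{enumerate}[label=(\roman*)]
\item If $\eta\ln M\to c_\infty\in[0,\infty)$, then $\Ve(x)\to V^{(c_\infty)}(x)$.
\item If $\Vo(x)>G(x^1,x^1)$, then $\Ve(x)\to\Vo(x)$ if and only if $\eta\ln M\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c:=\eta\ln M$. We show that
\begin{equation}\label{eq:sandwich}
-Cw(x)\eM-\frac\eta\rho\ln\Big(1+\frac{Cw(x)}\eta\Big)\le\Ve(x)-V^{(c)}(x)\le2\eta,
\end{equation}
where $C$ may also depend on an upper bound for $c$. Taking $\Delta=-\eta$ in \eqref{eq:gibbs} gives $-\cH(\pi_t)\ge\ln M-\lambda_t$. Since $\E\int_0^\nu\lambda_t\,dt\le2$ by \eqref{eq:comp}, the right inequality follows.

For the left one, mark with a tilde the objects built from the utility $U+c/\rho$. Then $V^{(c)}=\widetilde V_{\mathrm{orig}}-c/\rho$. Let $\tilde\pi$ be the Gibbs policy for this utility. The equality case of \eqref{eq:key} can be rearranged as
\[
J^\eta(\tilde\pi)=\widetilde V_{\mathrm{inte}}(x)-\frac c\rho+\E_x\int_0^\nu e^{-\rho t}\big(c-\eta\,\phi(M|\widetilde\Delta_t|/\eta)\big)\,dt.
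\]
By \eqref{eq:phi}, $\eta\,\phi(M|\widetilde\Delta_t|/\eta)\le c+\eta\ln(1+|\widetilde\Delta_t|/\eta)$. Jensen's inequality, used as in Theorem~\ref{thm:main}, and Theorem~\ref{thm:cap} complete the proof of \eqref{eq:sandwich}.

Part (i) follows because $\eta\to0$ and $c\mapsto V^{(c)}$ is Lipschitz. It contains the sufficiency in (ii). For necessity, suppose that $\eta\ln M\ge c'>0$ along a subsequence. As $\Ve$ is nonincreasing in $\eta$, part (i) gives $\limsup\Ve(x)\le V^{(c')}(x)$ along it. Suppose that $V^{(c')}(x)=\Vo(x)$. Then a maximizing sequence for $V^{(c')}(x)$ satisfies $J(\tau_n,\nu_n)\to\Vo(x)$ and $\nu_n\to0$ in probability. Dominated convergence gives $\Vo(x)=G(x^1,x^1)$, a contradiction.
\end{proof}

\section{The pairs-trading model}\label{sec:OU}

\subsection{Model setup}

As in \citet[Section 4]{ZTZ}, let $d=1$, $\gamma=\iota=1$, $c_0:=\Psi+R\ge0$, and
\begin{equation}\label{eq:OU}
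dP_t=\theta(\bar p-P_t)\,dt+\sigma\,dW_t,\qquad U(z)=(z^+)^\varpi-k(z^-)^\varpi,
\end{equation}
with $\theta,\sigma,k,\rho>0$ and $\varpi\in(0,1]$. Assumption~\ref{ass} holds with $\kappa=\varpi$ and $\rho_0=0$. In this section, constants may depend on all model parameters.

We first solve the exit problem by the classical method of maximizing the ratio of the payoff to a fundamental solution. Let $\cL$ be the generator of $P$. The function
\[
\psi(y):=\int_0^\infty u^{\rho/\theta-1}\exp\Big(\frac{\sqrt{2\theta}}\sigma(y-\bar p)u-\frac{u^2}2\Big)\,du
\]
solves $\cL\psi=\rho\psi$, and the hitting time $\vartheta$ of a level $y'\ge y$ satisfies $\E_y[e^{-\rho\vartheta}]=\psi(y)/\psi(y')$; see \citet{LL}. As $\psi$ is increasing and log-convex, $r:=\psi'/\psi$ satisfies $r>0$, $r'\ge0$ and
\begin{equation}\label{eq:ricc}
\tfrac12\sigma^2(r'+r^2)+\mu r=\rho.
\end{equation}
In particular $r\le Cw$. The ratio $G(\cdot,b)/\psi$ attains its maximum $m_b>0$ at the unique $y_b$ with
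\[
z_b\,r(y_b)=\varpi,\qquad z_b:=y_b-b-c_0>0.
\]
These quantities are continuous in $b$. If $y_b\ge0$ then $z_b\le\varpi/r(0)$, and otherwise $z_b\le|b|$. Together with $1/z_b=r(y_b)/\varpi$, this yields
\begin{equation}\label{eq:zb}
w(y_b)+1/z_b\le Cw(b).
\end{equation}
Let $u:=m_b\psi$ on $(-\infty,y_b]$ and $u:=G(\cdot,b)$ on $[y_b,\infty)$. Then $u$ is positive, $C^1$ and piecewise $C^2$, and it dominates $G(\cdot,b)$. The function $f_b:=(\rho-\cL)u$ vanishes below $y_b$. For $y>y_b$, put $s:=\varpi/(y-b-c_0)\in(0,r(y)]$. Then
\begin{equation}\label{eq:fb}
\frac{f_b(y)}{G(y,b)}=\Big(\rho-\mu(y)s-\frac{\sigma^2s^2}2\Big)+\frac{\sigma^2s^2}{2\varpi}\ge\frac{\sigma^2s^2}{2\varpi}>0.
\end{equation}
Indeed, the bracket is concave in $s$, positive at $s=0$, and nonnegative at $s=r(y)$ by \eqref{eq:ricc}. It\^o's formula now shows that $u=\bar v_1(\cdot,b)$. In particular, $\bar g(b)=m_b\psi(b)>0$.

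\subsection{Exact order of the error}

The optimal exit stays away from the singular point of $U$. This leads to first-order convergence, by the same semiconvexity mechanism as in \citet{HRW} and \citet{GW}.

\begin{theorem}\label{thm:OU}
In the model \eqref{eq:OU}, for every $p\in\bR$ there are $c,C,M_1>0$ such that
\[
c\big(M^{-1}+\eta\ln(1+M/\eta)\big)\le\Vo(p)-\Ve(p)\le C\big(M^{-1}+\eta\ln(1+M/\eta)\big)
\]
for all $M\ge M_1$ and all $\eta>0$ with $\eta\ln(1+M/\eta)\le1$.
\end{theorem}

\begin{proof}
We have $\Vo\ge\bar g>0$ and $G(b,b)\le0$, so condition (b) of Theorem~\ref{thm:lower} holds. By Theorems~\ref{thm:main} and~\ref{thm:lower}, it remains to show that $\Vo(p)-\Vi(p)$ has exact order $1/M$.

\emph{Upper bound.} We use the inequality
\begin{equation}\label{eq:power}
((1+v)^+)^\varpi\ge1+\varpi v-v^2,\qquad v\in\bR.
\end{equation}
For $v\le-1$ the right side is negative. For $v>-1$, multiply the convexity bound $(1+v)^{\varpi-1}\ge1+(\varpi-1)v$ by $1+v$.

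The process satisfies $|\E_yP_t-y|\le Cw(y)t$ and $\E_y(P_t-y)^2\le Cw(y)^2t$. Hence, by \eqref{eq:zb}, the following holds for $y\in\{b,y_b\}$, $|A|\le1/z_b$ and $F\ge0$:
\begin{equation}\label{eq:delay}
F(y')\ge F(y)\Big(1+A(y'-y)-\frac{(y'-y)^2}{z_b^2}\Big)\ \ \forall y'
\quad\Longrightarrow\quad \cR F(y)\ge F(y)\Big(1-\frac{Cw(b)^4}M\Big).
\end{equation}
By \eqref{eq:power}, the premise holds for $F=G(\cdot,b)^+$ at $y=y_b$. By Lemma~\ref{lem:dp}, $v_1(\cdot,b)\ge\cR[G(\cdot,b)^+]$, and $e^{-\rho t}v_1(P_t,b)$ is a supermartingale. Therefore
\begin{equation}\label{eq:gup}
g(b)\ge\frac{\psi(b)}{\psi(y_b)}\,v_1(y_b,b)\ge\bar g(b)\Big(1-\frac{Cw(b)^4}M\Big)\ge\bar g(b)-\frac{Cw(b)^5}M.
\end{equation}
Next, let $P^b$ and $P^{b'}$ be the solutions started at $b$ and $b'$ with the same noise, so that $P^{b'}_t-P^b_t=e^{-\theta t}(b'-b)$. Let $\vartheta$ be the time at which $P^b$ hits $y_b$. An agent who entered at $b'$ may exit at $\vartheta$ if the utility is then positive, and never exit otherwise. Thus
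\[
\bar g(b')\ge\E\Big[e^{-\rho\vartheta}\Big(\big(z_b-(1-e^{-\theta\vartheta})(b'-b)\big)^+\Big)^\varpi\Big],\qquad \bar g(b)=z_b^\varpi\,\E[e^{-\rho\vartheta}].
\]
By \eqref{eq:power}, the premise of \eqref{eq:delay} holds for $F=\bar g$ at $y=b$. Combining this with \eqref{eq:gup} and $\cR w^5\le Cw^5$ gives $\Vi\ge\cR g\ge\bar g-Cw^5/M$. Since $e^{-\rho t}\Vi(P_t)$ is a supermartingale, every stopping time $\tau$ satisfies
\[
\Vi(p)\ge\E_p\big[e^{-\rho\tau}\bar g(P_\tau)\big]-\frac CM\,\E_p\sup_te^{-\rho t}w(P_t)^5.
\]
The last expectation is finite, as in \eqref{eq:Gamma}, because the moments of $P_t$ are bounded in $t$. By \eqref{eq:reduce}, $\Vo(p)-\Vi(p)\le C/M$.

\emph{Lower bound.} Take $\cK$ from \eqref{eq:tight} and let $b\in\cK$. Below, $M$ is large and $c>0$ is small, both uniformly in $b\in\cK$. Put $y':=y_b-M^{-1/2}>b$. By Lemma~\ref{lem:dp}, $v_1(\cdot,b)\le\cR\bar v_1(\cdot,b)$. Dynkin's formula then gives
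\[
\bar v_1(y',b)-v_1(y',b)\ge\E_{y'}\int_0^\infty e^{-(\rho+M)t}f_b(P_t)\,dt\ge c/M.
\]
The last step uses \eqref{eq:fb} and the Gaussian law of $P_t$: for $t\in[1/M,2/M]$, the probability that $P_t\in(y_b,y_b+1)$ is bounded below.

On $(b+c_0,y_b]$, the function $\ln(G(\cdot,b)/\psi)$ has second derivative at most $-\varpi/z_b^2$, and its first derivative vanishes at $y_b$. Also $G(y,b)\le0$ for $y\le b+c_0$. After decreasing $c$, we therefore have
\[
v_1(y',b)\le(1-c/M)m_b\psi(y'),\qquad G(y,b)\le(1-c/M)m_b\psi(y)\quad\text{for }y\le y'.
\]
Start $P$ at $b$. Let $\nu$ be the optimal capped exit time and $\vartheta$ the hitting time of $y'$. Stop \eqref{eq:mart} at $\nu\wedge\vartheta$, and use \eqref{eq:comp} and the supermartingale property of $e^{-\rho t}\psi(P_t)$. This gives
\[
g(b)=\E_b\big[e^{-\rho\nu}G(P_\nu,b)\one_{\{\nu\le\vartheta\}}+e^{-\rho\vartheta}v_1(y',b)\one_{\{\vartheta<\nu\}}\big]\le(1-c/M)\,m_b\psi(b)=(1-c/M)\,\bar g(b).
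\]
Finally, let $\tau$ be the optimal capped entry time from $p$. For large $M$ the premise of \eqref{eq:tight} holds for the optimal control. As $g\le\bar g$ everywhere, \eqref{eq:reduce} gives
\[
\Vi(p)=\E_p\big[e^{-\rho\tau}g(P_\tau)\big]\le\Vo(p)-\frac c{4M}\Vo(p).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the worst-case cost of the intensity cap has order $M^{-\min\{\kappa,1/2\}}$, and the entropy costs at most a constant times $\eta\ln(1+M/\eta)$. This permits far more exploration than \eqref{eq:old} suggests. For $\kappa=1/2$ and a target accuracy $\epsilon$, the bounds \eqref{eq:old} call for a cap of order $\epsilon^{-4}$ and a temperature of order $\epsilon^9/\ln(1/\epsilon)$. By \eqref{eq:total}, a cap of order $\epsilon^{-2}$ and a temperature of order $\epsilon/\ln(1/\epsilon)$ suffice. In the pairs-trading model, a cap of order $\epsilon^{-1}$ is both sufficient and necessary. Our estimates concern the bias of the exploratory objective, and not the statistical error of a learning algorithm. They also use the fact that both trades are priced by the same signal. Different entry and exit signals, and repeated round trips, are not covered here.

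\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gauge}}\label{app:gauge}

\begin{proof}
Write $q(a,x):=|x-a|^2/(w(a)+w(x))$ and $u:=|a'-a|$. Note that $\varsigma$ is $L$-Lipschitz and $\varsigma\le Lw$.

(i) It suffices to treat $q$. By symmetry we may assume $u\ge|x-a|/2$. Since $u\mapsto u^2/(2w(a)+u)$ is increasing,
\[
q(a,a')\ge\frac{u^2}{2w(a)+u}\ge\frac{|x-a|^2}{8w(a)+2|x-a|}\ge\frac{q(a,x)}{10}.
\]

(ii) If $u\ge w(a)/2$, then $w(a')\le3u$ and $q(a,a')\ge u/5$. So $F(a')\le Cw(a')\le Cq(a,a')$. If $u<w(a)/2$, then $w(a')/w(a)\in[1/2,3/2]$ and $u^2/w(a)\le3q(a,a')$. The claim then follows from $\varsigma(a')\le\varsigma(a)+Lu$ and $u/\sqrt M\le u^2/w(a)+w(a)/M$.

(iii) We omit the argument $a$, and put $H:=h+w/M$. If $y>0$, then $H\le C(\Sigma+\delta)$, and so $y^\kappa\le(\Sigma+\delta)^\kappa\le CH^{\kappa-1}(\Sigma+\delta)$. In all cases,
\[
\omega(y)+\Sigma\le C(1+H^{\kappa-1})\,\delta\,(1+\Sigma/\delta).
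\]
Now $\delta\le CwM^{-1/2}\le Cw\eM$. Moreover $\delta^2\le2wH/M$, which gives $\delta H^{\kappa-1}\le(2w/M)^{1/2}H^{\kappa-1/2}$. This is at most $Cw\eM$: use $H\le Cw$ if $\kappa\ge1/2$, and $H\ge\max\{\us^2,1/M\}/w$ if $\kappa<1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exec}}\label{app:exec}

\begin{proof}
We work on $\{S<\infty\}$, and all expectations are conditional on $\cG_S$. Write $D:=D^j(a)$. For $t\ge S$, put
\[
\xi_t:=\frac{X_t-a}{w(a)},\qquad Y_t:=j\xi^1_t,\qquad s:=\frac{\varsigma(a)}{w(a)}\le L,\qquad \delta_0:=\frac s{\sqrt M}+\frac1M=\frac{\delta(a)}{w(a)}.
\]
The drift and diffusion coefficients of $\xi$ are bounded by $L(1+|\xi_t|)$. The volatility $s_t$ of $Y$ satisfies $|s_t-s|\le L|\xi_t|$.

The function $\chi(u):=\min\{u,\sqrt u\}$ is concave, increasing and subadditive. From $\max\{1,|\xi_t|\}\le(w(a)+w(X_t))/w(a)\le2+|\xi_t|$ we get
\begin{equation}\label{eq:norm}
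|Y_t|+\tfrac13\chi(|\xi_t|^2)\le\frac{\dd(a,X_t)}{w(a)}\le|Y_t|+\chi(|\xi_t|^2).
\end{equation}
If $X_t\in D$, then $\chi(|\xi_t|^2)<3c_*s^2=s^2/(8L^2)<1$. Hence
\begin{equation}\label{eq:inD}
0<Y_t<c_*s^2,\qquad|\xi_t|\le\frac s{2L}\le\frac12,\qquad s_t\ge\frac s2\qquad\text{when }X_t\in D.
\end{equation}

Let $S_n:=S'\wedge(S+n)\wedge\inf\{t\ge S:|\xi_t|\ge|\xi_S|+n\}$ and $\vartheta:=T\wedge S_n$. Then $\vartheta$ is an $\bF^{ab}$-stopping time, and the stochastic integrals below have zero mean. For $F\ge0$, the compensation formula \eqref{eq:comp} gives
\begin{equation}\label{eq:out}
\E\int_S^\vartheta\one_{\{X_t\notin D\}}F(\xi_t)\,dt=\frac1M\E\big[F(\xi_T)\one_{\{T\le S_n\}}\big]\le\frac1M\E[F(\xi_\vartheta)].
\end{equation}
We derive three inequalities that link the finite quantities
\[
A:=\E\int_S^\vartheta\one_{\{X_t\in D\}}\,dt,\qquad Q:=\E|\xi_\vartheta|^2,\qquad N:=\E(Y_\vartheta^-)^2.
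\]

\emph{Step 1: total displacement.} It\^o's formula for $|\xi|^2$, with \eqref{eq:inD} and \eqref{eq:out}, gives $Q\le|\xi_S|^2+CA+C(1+Q)/M$, where $C$ depends only on $L$. For $M\ge M_0$, the term $CQ/M$ can be absorbed, and
\begin{equation}\label{eq:Q}
Q\le C\big(|\xi_S|^2+A+1/M\big).
\end{equation}

\emph{Step 2: favourable moves.} The order is never suspended while $Y_t<0$. It\^o's formula holds for $C^1$ functions that are piecewise $C^2$. Applying it to $(Y^-)^2$ and using \eqref{eq:out}, we obtain
\begin{align*}
N&\le Y_S^2+\frac1M\E\big[2LY_\vartheta^-(1+|\xi_\vartheta|)+(s+L|\xi_\vartheta|)^2\big]\\
&\le Y_S^2+\frac N2+C\,\frac{1+Q}{M^2}+C\,\frac{s^2+Q}M.
\end{align*}
Therefore
\begin{equation}\label{eq:N}
\sqrt N\le C\big(|Y_S|+\delta_0+\sqrt{Q/M}\big).
\end{equation}

\emph{Step 3: time in suspension.} If $s=0$, then $D$ is empty and $A=0$. Otherwise let $f$ be the convex $C^1$ function that equals $-y$ for $y\le0$, equals $-y+y^2/(2c_*s^2)$ on $[0,c_*s^2]$, and is constant afterwards. Then $|f'|\le1$ and $-y\le f(y)\le y^-$. When $X_t\in D$, \eqref{eq:inD} shows that the drift of $f(Y_t)$ is at least
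\[
\frac{(s/2)^2}{2c_*s^2}-\frac32L=3L^2-\frac32L\ge1.
\]
At other times, it is at least $-L(1+|\xi_t|)$ by convexity. It\^o's formula and \eqref{eq:out} give
\begin{equation}\label{eq:A}
A\le\E[f(Y_\vartheta)]-f(Y_S)+\frac LM(1+\sqrt Q)\le\sqrt N+|Y_S|+\frac LM(1+\sqrt Q).
\end{equation}

\emph{Step 4: conclusion.} Put $\Lambda:=|Y_S|+\chi(|\xi_S|^2)+\delta_0\ge1/M$. Since $|\xi_S|/\sqrt M\le\chi(|\xi_S|^2)+1/M$, inequality \eqref{eq:Q} gives $\sqrt{Q/M}\le C(\Lambda+\sqrt{A/M})$. Then \eqref{eq:N} and \eqref{eq:A} give
\[
A\le C\big(\Lambda+\sqrt{A/M}\big)\le C'\Lambda+A/2.
\]
So $A$, $\sqrt{Q/M}$ and $\sqrt N$ are all at most $C\Lambda$. Using \eqref{eq:out}, \eqref{eq:Q} and Jensen's inequality, we deduce that
\begin{align*}
\E[\vartheta-S]&\le A+1/M\le C\Lambda,\\
\E\,\chi(|\xi_\vartheta|^2)&\le\chi(Q)\le C\big(\chi(|\xi_S|^2)+A+1/M\big)\le C\Lambda,\\
\E|Y_\vartheta|=\E Y_\vartheta+2\E Y_\vartheta^-&\le|Y_S|+\tfrac32LA+\tfrac LM(1+\sqrt Q)+2\sqrt N\le C\Lambda.
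\end{align*}
Let $n\to\infty$. With $S'=\infty$, the first line shows that $T<\infty$. Fatou's lemma and \eqref{eq:norm} then give \eqref{eq:exec}. Finally, \eqref{eq:comp} with $F_t=\one_{\{X_t\in D\}}$ shows that $X_T\notin D$ almost surely.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

\begin{proof}
Put $\bar w(x):=\E_x\sup_te^{-\rho t}w(X_t)$. Then $w\le\bar w\le Cw$, and $\cR\bar w\le\bar w$ by the Markov property. Let $F$ be a Borel function with $|F|\le C_1w+C_2$. The iteration $u_0:=0$, $u_{n+1}:=\cR\max\{u_n,F\}$ is increasing and bounded by $C_1\bar w+C_2$. Its limit $u$ solves $u=\cR\max\{u,F\}$.

By the strong Markov property in $\bF^{ab}$, the optional process
\[
N_t:=e^{-(\rho+M)t}u(X_t)+\int_0^tMe^{-(\rho+M)s}\max\{u,F\}(X_s)\,ds
\]
satisfies $N_\vartheta=\E[N_\infty\mid\cF^{ab}_\vartheta]$ at every stopping time $\vartheta$. By the optional section theorem, it is a right-continuous martingale. Integration by parts shows that the process \eqref{eq:mart} has differential $e^{Mt}dN_t$, so it is a local martingale. It is dominated by a multiple of $\Gamma$, and is therefore a uniformly integrable martingale.

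Let $u^1(\cdot,b)$ be the function obtained from $F(x)=G(x^1,b)$. It is jointly Borel and at most $C(w(x)+|b|)$. Let $u^0$ be the function obtained from $F(x)=u^1(x,x^1)$. For the moment, define $\Delta$ with $(u^0,u^1)$ in place of $(\Vi,v_1)$. For any control, optional stopping and \eqref{eq:comp} give
\begin{align*}
u^0(x)&=\E_x\Big[e^{-\rho\tau}u^0(X_\tau)+\int_0^\tau e^{-\rho t}M\Delta_t^+\,dt\Big]\\
&=\E_x\Big[e^{-\rho\tau}u^1(X_\tau,P_\tau)+\int_0^\tau e^{-\rho t}(M\Delta_t^+-\alpha_t\Delta_t)\,dt\Big].
\end{align*}
Restarting at $\tau$ with $b=P_\tau$, we get in the same way
\[
\E_x\big[e^{-\rho\tau}u^1(X_\tau,P_\tau)\big]=J(\tau,\nu)+\E_x\int_\tau^\nu e^{-\rho t}(M\Delta_t^+-\beta_t\Delta_t)\,dt.
\]
The integrands are nonnegative, and vanish for the intensity $M\one_{\{\Delta_t>0\}}$. Hence $u^0=\Vi$. The second computation, started at time $0$ with a fixed $b$, gives $u^1=v_1$. Adding the two identities proves \eqref{eq:pdl}.
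\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

\begin{proof}
We use the following classical facts; see \citet[Chapter II]{EK} and \citet[Section 2]{PS}. Let $Z$ be a continuous adapted process on $[S,\infty]$ with $\E\sup|Z|<\infty$, and suppose that its Snell envelope $\hat Z$ is continuous. Then $\hat Z=N-A$, where $N$ is a uniformly integrable martingale and $A$ is continuous and nondecreasing, with $A_S=0$. The process $A$ increases only on $\{\hat Z=Z\}$. In a Markovian problem, $\hat Z$ is the discounted value function evaluated along the path.

For any $\bF^{ab}$-stopping time $\vartheta\ge S$, it follows that
\[
\E\hat Z_S-\E Z_\vartheta=\E\zeta_\vartheta,\qquad\zeta:=\hat Z-Z+A\ge0.
\]
The first zero of $\zeta$ is $\inf\{t\ge S:\hat Z_t=Z_t\}$, and its last zero is $\inf\{t\ge S:A_t>0\}$. Both are optimal $\bF$-stopping times. If the optimal time $\vartheta^*$ is unique, they coincide. Then $\hat Z>Z$ before $\vartheta^*$, and $\vartheta^*$ is the only zero of the continuous process $\zeta$ on the compact interval $[S,\infty]$. Hence $\E\zeta_{\vartheta_n}\to0$ forces $\vartheta_n\to\vartheta^*$ in probability.

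Apply this first with $S=0$, $Z_t=e^{-\rho t}\bar g(X_t)$ and $\hat Z_t=e^{-\rho t}\Vo(X_t)$. By the equality case of \eqref{eq:reduce}, every optimal time extends to an optimal pair, and so equals $\tau^*$. By \eqref{eq:reduce}, $(\tau_n)$ is a maximizing sequence. This gives the first strict inequality of the lemma, and $\tau_n\to\tau^*$ in probability.

The map $(s,t)\mapsto e^{-\rho t}G(P_t,P_s)$ is almost surely uniformly continuous on $\{0\le s\le t\le\infty\}$, where $[0,\infty]$ carries the metric $|e^{-t}-e^{-t'}|$. It is bounded by $C\,\Gamma$. Since $\nu_n\ge\tau_n$, the distance between $(\tau_n,\nu_n)$ and $(\tau^*,\nu_n\vee\tau^*)$ tends to zero in probability. So $J(\tau^*,\nu_n\vee\tau^*)\to\Vo(x)$.

Now apply the same facts with $S=\tau^*$, $Z_t=e^{-\rho t}G(P_t,P_{\tau^*})$ and $\hat Z_t=e^{-\rho t}\bar v_1(X_t,P_{\tau^*})$. The unique optimal time is $\nu^*$. This gives the second strict inequality, and $\nu_n\vee\tau^*\to\nu^*$ in probability. Hence $\nu_n\to\nu^*$ in probability.
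\end{proof}

\end{document}
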